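\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumitem, geometry, hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\qed\par\medskip}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{On the Multiphase Ohta--Kawasaki Free Energy and the Undecidability of Its One-dimensional Global Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We consider the sharp interface Ohta--Kawasaki free energy with $N$ phases in one dimension. For three phases the cyclic pattern was conjectured to be optimal, until Xu and Du found parameters for which it is not. We ask whether one can tell from the parameters if a cyclic pattern is optimal, and prove that for every sufficiently large fixed $N$ no algorithm can do so. Consequently no finite list of candidates determines the cyclic region of the phase diagram, even among non-degenerate long range matrices. We also show that the layer widths of minimizers can be made to follow any piecewise affine dynamical system on a cube, and that the existence of an optimal repetend is undecidable. The proofs rest on an analogy with mechanical linkages, whose parts are built from interfacial tensions and Coulomb interactions alone.

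\section{Introduction}

Block copolymer melts form fine periodic structures because unlike monomers tend to separate while chemical bonds hold them together. The Ohta--Kawasaki (O--K) free energy describes this competition for diblock copolymers \cite{OK}, and its ternary version does so for triblock copolymers \cite{NO,RW03}. Xu and Du \cite{XD} interpreted the long range term as the potential energy of generalized charges. This led them to a class of admissible coefficient matrices, which, as they noted, makes sense for any number of phases.

In this work we study the resulting sharp interface model in 1-D. Its \emph{parameters} are:
\begin{itemize}
\item volume fractions $\vec\omega=[\omega_1,\dots,\omega_N]^{\rm T}$, positive with sum $1$;
\item tensions $c_{ij}=c_{ji}>0$ for $i\ne j$, with $c_{ii}=0$, satisfying the triangle inequalities $c_{ik}\leqslant c_{ij}+c_{jk}$ for $j\notin\{i,k\}$;
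\item an \emph{admissible} matrix $[\gamma_{ij}]$, that is, a symmetric positive semi-definite matrix with $[\gamma_{ij}]\vec\omega=\vec0$. It is \emph{non-degenerate} if its nullity is $1$.
\end{itemize}
A \emph{configuration} of length $L$ is a map $\vec u:\mathbb R/L\mathbb Z\to\{\vec e_1,\dots,\vec e_N\}$ with finitely many jumps and with mean $\vec\omega$. Its free energy is
\begin{equation}\label{J}
J(\vec u)=\sum_{\text{interfaces }i|j}c_{ij}+\int_0^L\vec w^{\,\rm T}[\gamma_{ij}]\,\vec w\,{\rm d}x,
\qquad \vec w\,'=\vec u-\vec\omega,\quad\int_0^L\vec w\,{\rm d}x=\vec0.
\end{equation}
After rescaling, this is the energy of \cite[Appendix D]{XD} on the unit cell, with matrix $L^3[\gamma_{ij}]$.

The \emph{pattern} of a configuration is the sequence of the phases of its layers. It is \emph{cyclic} if it repeats a word in which every phase occurs exactly once. Ren and Wei conjectured that the global minimizers of their ternary energy are cyclic \cite[Conjecture 4.10]{RW03}. Xu and Du showed that this fails for some parameters, while their computations support it for others. They drew plausible phase diagrams by comparing 19 repetends (repeating units), suggested by an exhaustive search among short patterns.

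This raises a question which, to our knowledge, has not been asked: \emph{can such a search ever be completed?} In other words, is there a criterion, or at least an algorithm, that tells from the parameters whether a cyclic pattern is optimal? One might expect so, because the model is one-dimensional and the energy of each pattern is an explicit rational function of the layer widths. We show that the answer is no once $N$ is large enough. The reason is that minimizers are universal: the layer widths in successive cycles can be forced to follow an arbitrary piecewise affine rule, exactly and at no cost in energy.

The paper is arranged in the following way: in Section \ref{background} we review earlier work; in Section \ref{results} we state our results; in Section \ref{analogy} we introduce the analogy with linkages; in Section \ref{realization} we choose the tensions and the matrix that realize a given linkage; in Section \ref{programs} we design linkages that enforce given constraints; in Section \ref{proofs} we prove the results; in Section \ref{discussion} we discuss what remains open; in Appendix \ref{rigidity} we show that strict triangle inequalities make the layer widths rigid.

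\section{Background and related studies}\label{background}

\subsection{Binary and ternary systems}

For $N=2$ the 1-D minimizers are periodic with two layers per period. This holds for the sharp interface energy and for several related models \cite{Mu,RW00,GLL,FL}. Reggiani recently proved that at equal volume fractions these lamellae remain the only global minimizers in every dimension, whenever their width is compatible with the domain \cite{Re1,Re2}.

For $N=3$, cyclic local minimizers were found in \cite{RW03}. The degenerate matrix that models a blend of diblock copolymers and homopolymers was treated in \cite{CR,GP}, and van Gennip and Peletier \cite{GP} characterized its 1-D global minimizers. Our basic building block is a neutral three-layer structure of the kind that appears in their work. In 2-D, global minimizers have been studied in a vanishing volume limit \cite{ABLW}. We know of no earlier undecidability or universality result for an O--K energy.

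\subsection{Aperiodic and undecidable ground states}

A classical 1-D lattice model with finitely many states and finite range always has a periodic ground state \cite{RS}, which can be found by a finite search. Interactions of infinite range can produce Sturmian ground states \cite{BB,EKM}. Undecidability is known for classical lattice models in 2-D \cite{Be}, for spectral gaps and ground states of quantum spin chains \cite{BCLP,XS}, and for quantum phase diagrams in 2-D \cite{BCW}. In those constructions the interaction is designed freely. In \eqref{J} the kernel is fixed, the long range term is convex, and only finitely many coefficients can be chosen.

We borrow several ideas. Assembling a universal mechanism from a few parts goes back to Kempe \cite{Ke,KM}. Piecewise affine maps can compute \cite{Mo}, and universality has been proved for potential well dynamics \cite{Tao}. We use Paterson's encoding of words by matrices \cite{Pa}, the standard description of a union of polytopes by binary variables \cite{JL}, and an aperiodic clock in the manner of Kari \cite{Ka}. A very small energy reward for a computation that halts is also used in \cite{BCLP}. What is new here is the exact realization of such devices by \eqref{J}, together with a lower bound valid for all competitors.

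\section{Global minimizers in 1-D}\label{results}

A \emph{global minimizer} minimizes $J$ among the configurations of a given length. Let
\[
e^*=\inf J(\vec u)/L,
\]
where the infimum is over configurations of all lengths. A configuration with $J=e^*L$ is called \emph{optimal}; it is a best possible repetend together with its layer widths. By repeating a configuration and stretching it slightly, we see that $J/L\to e^*$ along global minimizers as $L\to\infty$.

An instance of \emph{Post's problem} consists of seven pairs $(U_j,U_j')$ of words over the alphabet $\{1,2\}$. A solution is a sequence $j_1,\dots,j_m$ with $m\geqslant1$ and $U_{j_1}\cdots U_{j_m}=U'_{j_1}\cdots U'_{j_m}$. No algorithm decides whether an instance has a solution \cite{MS} (five pairs would suffice \cite{Ne}).

\begin{theorem}\label{cyclic}
For every sufficiently large $N$, there is an algorithm that converts each instance of Post's problem into rational parameters for $N$ phases, with strict triangle inequalities, such that:
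\begin{enumerate}
\item if the instance has no solution, the optimal configurations are exactly the repetitions of $12\cdots N$ with layer widths $3\omega_1,\dots,3\omega_N$, up to translation and reflection;
\item if it has a solution, no optimal configuration is cyclic, and for all large $L$ no global minimizer of length $L$ is cyclic.
\end{enumerate}
Hence it is undecidable whether a cyclic pattern is optimal.
\end{theorem}

The matrices in Theorem \ref{cyclic} are degenerate, but the theorem has a consequence for non-degenerate ones. Let $\mathcal C_N$ be the set of parameters that have a non-degenerate matrix, strict triangle inequalities, and a cyclic optimal configuration.

\begin{corollary}\label{diagram}
For every sufficiently large $N$, it is undecidable whether a given rational open ray in parameter space lies in $\mathcal C_N$. The set $\mathcal C_N$ is not a finite Boolean combination of polynomial inequalities with rational coefficients. In particular, it cannot be obtained by comparing a finite list of patterns with optimized layer widths.
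\end{corollary}

We next describe how complicated the minimizers can be. Let $\mathcal G\subseteq[0,1]^n\times[0,1]^n$ be a finite union of closed convex polytopes, for example the closure of the graph of a piecewise affine map. An \emph{orbit} is a sequence $(\xi(k))_{k\in\mathbb Z}$ with $(\xi(k),\xi(k+1))\in\mathcal G$ for all $k$. A \emph{cell} of a configuration is an interval in which the phases $1,\dots,N$ follow one another in this order, from left to right or from right to left, with widths $t_1,\dots,t_N\geqslant0$.

\begin{theorem}\label{universal}
Suppose that $\mathcal G$ has an orbit. Then there are parameters, a number $\eta>0$ and phases $i_1,\dots,i_n$ with the following properties, where the \emph{reading} of a cell is the vector with entries $|t_{i_j}/\eta-2|$.
\begin{enumerate}
\item Every optimal configuration is a string of equally oriented cells of length $3$ whose readings form a periodic orbit. Every periodic orbit arises in this way.
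\item There is a constant $C$ such that any $m$ consecutive terms of any orbit are the readings of consecutive cells in a configuration with $L=6m$ and $J\leqslant e^*L+C$.
\item Let $\epsilon>0$. Apart from a length $C_\epsilon$ independent of $L$, every global minimizer is covered by cells whose length is within $\epsilon$ of $3$ and whose reading, paired with that of the following cell, is within $\epsilon$ of $\mathcal G$.
\end{enumerate}
One may take for $N$ any integer above a bound that depends only on $n$ and on the number of inequalities defining $\mathcal G$. If these inequalities are rational, the parameters are rational and can be computed from them.
\end{theorem}

\begin{corollary}\label{existence}
For every sufficiently large $N$, it is undecidable whether given rational parameters admit an optimal configuration. When they do, the number of layers in a shortest one is not bounded by any computable function of the parameters.
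\end{corollary}

\begin{remark}
Theorem \ref{universal} applies to rotations and automorphisms of tori of any dimension, and to interval exchanges. Its tensions satisfy some triangle inequalities with equality. By Appendix \ref{rigidity}, this cannot be avoided.
\end{remark}

\section{Analogy with mechanical linkages}\label{analogy}

We think of the interfaces as joints sliding on a line. A neutral group of three layers, carrying its own type of charge, keeps its proportions and acts as a pantograph. If its size is also stabilized, it acts as a rigid rod. Parts with different types of charge can overlap freely, because a single phase may carry several charges.

From now on $C$ and $c$ (without subscripts) are positive constants that depend only on the objects already fixed, never on the configuration. In Sections \ref{analogy}--\ref{programs} and \ref{cyclic proof} each constant comes from finitely many elementary estimates, so for rational data we can compute a rational value for it. We often use
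\begin{equation}\label{psi}
\psi_r(t)=t^3-3r^2t+2r^3=(t-r)^2(t+2r).
\end{equation}

\subsection{Joints, rods and pantographs}

\begin{definition}\label{linkage}
A \emph{linkage} consists of a discrete $3$-periodic set of \emph{joints} containing $\mathbb Z$, and of finitely many \emph{trilayers}. A trilayer is a quadruple of joints $p_0<p_1<p_2<p_3$, not necessarily adjacent, lying in $[j,j+2]$ for a specified $j\in\{1,2,3\}$, with
\[
p_2-p_1=r,\qquad p_1-p_0=p_3-p_2=\theta r,\qquad 0<\theta\leqslant1/10.
\]
Each trilayer is declared to be a \emph{rod} or a \emph{pantograph}. Some joints in $I=(1.49,1.51)$ are declared \emph{active}, and all joints of pantographs must be among them. For each pair $p<q$ of active joints, two rods with $j=1$ are \emph{reserved}: one has $p_0=p$ and $p_1>q$, and the other has $p_2<p$ and $p_3=q$. Different pairs have different reserved rods.
\end{definition}

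The joints cut $[0,3]$ into $N$ intervals. These are our phases, numbered from left to right, and $\omega_i$ is one third of the length of the $i$-th interval. For $j=1,2,3$ the phases in $[j-1,j]$ form \emph{group} $j$.

A vector of charges $\vec\alpha$ with $\vec\alpha\cdot\vec\omega=0$ defines a \emph{field} $\vec\alpha\cdot\vec w$. It has mean zero, and slope $\alpha_i$ in phase $i$. We use two kinds of fields:
\begin{itemize}
\item the field $h_j$ has slope $2$ in group $j$ and slope $-1$ in the other groups;
\item the field $a$ of a trilayer has slope $1/\theta$ in the phases lying (modulo $3$) in $[p_0,p_1]\cup[p_2,p_3]$, slope $-2$ in those lying in $[p_1,p_2]$, and slope $0$ in all others.
\end{itemize}

A \emph{completion} of a configuration inserts layers of zero width at its interfaces, so that consecutive phases always differ by $\pm1$ modulo $N$. A \emph{block} of a completion is a maximal string of layers from one group. A block of length $\ell$ is \emph{good} if its two neighbors belong to different groups, each phase of its group occurs in it exactly once, and $|\ell-1|\leqslant1/10$. Otherwise it is \emph{bad}. We put
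\[
D=\sum_{\text{bad blocks}}(1+\ell).
\]

Whenever six consecutive good blocks belong to the groups $1,2,3,1,2,3$, read in either direction, the first three form a \emph{regular cell} and the last three form its \emph{following cell}. If $D=0$, every block lies in a regular cell. Otherwise each maximal string of good blocks has a single orientation, and all but at most seven of its blocks lie in regular cells. The regular cells then form at most $D$ chains, and the other blocks have number and total length $O(D)$. The index $k$ always runs over the regular cells, and $k+1$ denotes the cell following $k$.

Near a regular cell we orient the line so that the phases increase. If this reverses the orientation we also replace $\vec w$ by $-\vec w$, which preserves the slopes above and the energy. The interfaces of the cell and its following cell then define a \emph{placement} $x_k$. By a placement we mean a nondecreasing function $x$ on the joints in $[0,6]$, with $x(1)=1$ and $|x(j)-x(j-1)-1|\leqslant1/10$ for $j=1,\dots,6$. For each trilayer we write
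\[
t_-=x(p_1)-x(p_0),\qquad t=x(p_2)-x(p_1),\qquad t_+=x(p_3)-x(p_2).
\]
The strain of a placement is measured by
\begin{align*}
R(x)&=\sum_{j=1}^6\big(x(j)-x(j-1)-1\big)^2+R_{\rm rod}(x),\\
R_{\rm rod}(x)&=\sum_{\text{rods}}\big[(t-r)^2+(t_--\theta t)^2+(t_+-\theta t)^2\big],\\
\Pi(x)&=\sum_{\text{pantographs}}t\,\big[(t_--\theta t)^2+(t_+-\theta t)^2\big].
\end{align*}

\subsection{Potential energy of a trilayer}

Fix a regular cell and a trilayer in $[j,j+2]$. Its \emph{window} $W$ runs from the midpoint of $[x(j-1),x(j)]$ to the midpoint of $[x(j+2),x(j+3)]$. For a given trilayer, the windows of different regular cells do not overlap. Let $b_-$ and $b_+$ be the values of its field $a$ at the left and right ends of $W$, and let $d$ be the mean of $a(x(p_1))$ and $a(x(p_2))$. We put
\[
\chi=\frac{1+2\theta}3,\qquad E=(t-r)^2+d^2+b_-^2+b_+^2.
\]

\begin{lemma}\label{trilayer}$ $
\begin{enumerate}
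\item $\int_Wa^2\geqslant\chi t^3+t\,[(t_--\theta t)^2+(t_+-\theta t)^2]$.
\item $\int_Wa^2\geqslant\chi(3r^2t-2r^3)+cE$. For a rod, $E$ is at least its contribution to $R_{\rm rod}$.
\item Let $a$ and $\tilde a$ be the fields of the two rods reserved for $p<q$, with tildes marking the second rod. Then
\[
-6\theta\tilde\theta\int_Wa\tilde a=\big(x(q)-x(p)\big)^3+O(E+\tilde E).
\]
The error vanishes if $b_-=\tilde b_+=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The values of $a$ at the four joints are $b_-$, $d+t$, $d-t$, $b_+$. Hence
\begin{equation}\label{widths}
t_-=\theta(t+d-b_-),\qquad t_+=\theta(t-d+b_+),
\end{equation}
and therefore
\begin{equation}\label{strain}
(t_--\theta t)^2+(t_+-\theta t)^2\leqslant\tfrac1{100}(4d^2+2b_-^2+2b_+^2).
\end{equation}
Let $g_\pm\geqslant0.45$ be the lengths of the two parts of $W$ outside the trilayer. Integrating piece by piece gives
\[
\int_Wa^2=\chi(t^3+3td^2)+g_-b_-^2+g_+b_+^2+\frac\theta3(b_+^3-b_-^3).
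\]
Since $t_-+t_+\geqslant0$, we have $b_+-b_-\geqslant-2t$. The last term is thus at least $-\theta t(b_-^2+b_+^2)$. As $t\leqslant2.2$, we obtain
\begin{equation}\label{basic}
\int_Wa^2\geqslant\chi t^3+td^2+\tfrac15(b_-^2+b_+^2).
\end{equation}
Together with \eqref{strain}, this proves (i).

For (ii) we substitute \eqref{psi} into \eqref{basic}, after which only $d^2$ remains to be controlled. If $t\geqslant r/2$, the term $td^2$ does this. If $t<r/2$, then \eqref{widths} and $t_\pm\geqslant0$ give $|d|\leqslant t+|b_-|+|b_+|\leqslant|t-r|+|b_-|+|b_+|$. The second claim of (ii) follows from \eqref{strain}.

For (iii), the function $a-b_-$ vanishes in $W$ to the left of $x(p)$, and $\tilde a-\tilde b_+$ vanishes to the right of $x(q)$. Between these two points their slopes are $1/\theta$ and $1/\tilde\theta$. Hence
\[
\int_Wa\tilde a=-\frac{(x(q)-x(p))^3}{6\theta\tilde\theta}+b_-\int_W\tilde a+\tilde b_+\int_Wa-|W|\,b_-\tilde b_+.
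\]
Finally,
\[
\int_Wa=g_-b_-+g_+b_++3\chi td+\frac\theta2(b_+^2-b_-^2)=O(\sqrt E),
\]
because $\theta(b_+-b_-)=t_-+t_+-2\theta t$ is bounded. The same holds for $\tilde a$.
\end{proof}

\section{Interfacial tensions and coefficient matrix}\label{realization}

A \emph{potential} is a linear combination of the functions $1$, $x(q)-x(p)$ and $(x(q)-x(p))^3$, where $p<q$ are active joints. The coefficients may have either sign. By Lemma \ref{trilayer}-(iii), each cube is produced by an off-diagonal coupling of two rods. Such a coupling is compatible with admissibility as soon as the rods are stiff enough.

\begin{proposition}\label{reduction}
Given a linkage, a potential $P$ and $M>0$, there are tensions, an admissible matrix and a number $e_0$ with the following properties.
\begin{enumerate}
\item Every configuration has a completion for which
\[
J\geqslant e_0L+D+\sum_k(MR+\Pi+P)(x_k).
\]
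\item Suppose that a configuration has a completion in which all blocks are good and of length $1$, and $t_\pm=\theta t$ for every trilayer in every cell. Then
\[
J\leqslant e_0L+\sum_k(CR+P)(x_k).
\]
\end{enumerate}
For rational data these objects are rational and computable.
\end{proposition}

\begin{proof}
We choose three large numbers $M'$, $\tau$, $K$, in this order.

\emph{Step 1: the matrix.} Write
\[
P-\sum_{\text{pantographs}}\chi t^3=\sum_{p<q}\lambda_{pq}\big(x(q)-x(p)\big)^3+\Lambda',
\]
where $\Lambda'$ is affine in the layer widths. Regarding each field as a linear form in $\vec w$, we define the symmetric matrix $[\gamma_{ij}]$ by
\[
\vec w^{\,\rm T}[\gamma_{ij}]\,\vec w=K\sum_{j=1}^3h_j^2+H,\qquad
H=\sum_{\text{pantographs}}a^2+M'\sum_{\text{rods}}a^2-6\sum_{p<q}\lambda_{pq}\,\theta\tilde\theta\,a\tilde a.
\]
The last sum uses the rods reserved for $p<q$. For large $M'$, the form $H$ is a sum of nonnegative forms, each involving either one trilayer or one reserved pair. All the charge vectors are orthogonal to $\vec\omega$, so the matrix is admissible.

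We integrate each of these nonnegative forms over its own windows and discard the rest. For large $M'$, Lemma \ref{trilayer} gives
\begin{equation}\label{H}
\int_0^LH\geqslant\sum_k(MR_{\rm rod}+\Pi+P+\Lambda)(x_k),\qquad
\Lambda=M'\sum_{\text{rods}}\chi(3r^2t-2r^3)-\Lambda'.
\end{equation}
The function $\Lambda$ is affine in the $2N$ layer widths of a placement. Denote its constant term by $-3\rho$. By the volume constraint, the total width of phase $i$ in the regular cells is $\omega_iL+O(D)$, and the same is true of their following cells. If there are $n$ blocks, there are $n/3+O(D)$ regular cells. Hence, for a constant $\Lambda_1$,
\begin{equation}\label{affine}
\sum_k\Lambda(x_k)=\Lambda_1L-\rho n+O(D).
\end{equation}
None of the constants so far depends on $\tau$ or $K$.

\emph{Step 2: the tensions.} Place the phases on the cycle $\mathbb Z/N\mathbb Z$. Let $N_j$ be the size of group $j$, and put $\rho_j=\rho-(N_j-1)\tau$. Give the weight $\tau$ to each edge inside a group, and the weight $2K+(\rho_j+\rho_{j'})/2$ to the edge between groups $j$ and $j'$. For large $K$ all weights are positive. We let $c_{ij}$ be the shortest path distance, which satisfies the triangle inequalities.

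Complete a given configuration along shortest paths. Its short range term is then
\begin{equation}\label{short}
(2K+\rho)n+\tau\sum_{\text{blocks}}(\text{number of layers in the block}-N_j),
\end{equation}
where $j$ is the group of the block.

The square of an affine function of slope $\alpha$ has integral at least $\alpha^2\ell^3/12$ over an interval of length $\ell$. For $h_j$ this bound equals $\ell-\frac23+\frac13\psi_1(\ell)$ on a block of group $j$. It equals $\ell-\frac43+\frac1{12}\psi_2(\ell)$ on a \emph{gap}, that is, on the interval between two successive blocks of group $j$. There are as many gaps as blocks, so
\begin{equation}\label{skeleton}
\sum_j\int_0^Lh_j^2\geqslant3L-2n+\frac13\sum_{\text{blocks}}\psi_1(\ell)+\frac1{12}\sum_{\text{gaps}}\psi_2(\ell).
\end{equation}

Add \eqref{short} and $K$ times \eqref{skeleton}, and consider what each block contributes beyond $3KL+\rho n$.
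\begin{itemize}
\item If its neighbors lie in the same group, the block is itself a gap. It contributes at least $\frac K3\psi_1(\ell)+\frac K{12}\psi_2(\ell)-N\tau\geqslant cK(1+\ell)-N\tau$.
\item Every other block crosses its whole group, so it has at least $N_j$ layers. If $|\ell-1|>1/10$, it contributes at least $cK(1+\ell)$.
\item Any remaining bad block has a repeated phase, and contributes at least $\tau\geqslant\tau(1+\ell)/3$.
\item A good block contributes at least $\frac23K(\ell-1)^2$.
\end{itemize}
For $K$ large compared with $\tau$, the sum is therefore at least
\[
3KL+\rho n+\frac\tau3D+\frac{2K}3\sum_{\text{good blocks}}(\ell-1)^2.
\]
We take $\tau/3$ to exceed the constant in \eqref{affine} by $1$, and $K\geqslant3M$. Each block enters $\sum_kR(x_k)$ at most twice. Adding \eqref{H} now proves (i) with $e_0=3K+\Lambda_1$.

\emph{Step 3: the upper bound.} Under the assumptions of (ii) we have $n=L$ and $D=0$. The short range term is at most $(2K+\rho)n$. Each $h_j$ is a sawtooth between $-1$ and $1$, so $\sum_j\int h_j^2=L$.

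For each trilayer, the function that has the prescribed slopes and vanishes outside the occurrences of this trilayer is continuous and has mean zero. It is therefore the field $a$, and $b_\pm=d=0$. Hence $\int_Wa^2=\chi t^3$, and Lemma \ref{trilayer}-(iii) holds without error. The windows cover the circle, so
\[
\int_0^LH=\sum_k\Big(P+\Lambda+M'\sum_{\text{rods}}\chi\psi_r(t)\Big)(x_k).
\]
Now (ii) follows from \eqref{affine}.
\end{proof}

\section{Programming a linkage}\label{programs}

\subsection{Programs}

\begin{definition}
A \emph{program} is a finite list of constraints on a sequence of vectors $s(k)$ with entries $s_\nu(k)\in[-2,2]$. The constant $s_0=0$ may be used as a variable. Each constraint is imposed at every step $k$ and is of one of four kinds:
\begin{itemize}
\item an \emph{average}, $s_{\nu'}-s_\nu=\theta(s_{\nu''}-s_{\nu'})$, with $0<\theta\leqslant1/10$;
\item a \emph{switch}, $(1-s_\nu)(s_\nu-\underline s)=0$, with $\underline s\in\{0,-1\}$;
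\item a \emph{clutch}, $(1-\beta)y=0$, for variables $\beta$ and $y$, where $\beta$ has a switch with $\underline s=0$;
\item a \emph{transfer}, $s_{\nu'}(k+1)=s_\nu(k)$.
\end{itemize}
The \emph{residual} of a constraint is the difference between its two sides.
\end{definition}

\begin{remark}\label{linear}
Any homogeneous linear equation within one step can be expressed by averages. Write it with positive coefficients on both sides, scaled so that the coefficients on each side sum to at most $1/11$. If the left side is $\sum_{i\geqslant1}a_is_{\nu_i}$, put $a_0=1-\sum_{i\geqslant1}a_i$ and introduce the auxiliary variables
\[
z_i=\frac{a_1s_{\nu_1}+\dots+a_is_{\nu_i}}{a_0+\dots+a_i}\in\Big[-\frac15,\frac15\Big],\qquad z_0=0.
\]
They are characterized by the averages $z_i-z_{i-1}=\theta_i(s_{\nu_i}-z_i)$ with $\theta_i=a_i/(a_0+\dots+a_{i-1})$, and the last of them equals the left side. Treat the right side likewise, and let both chains end in the same variable ($s_0$ if one side is empty). If these averages hold up to $\epsilon$, then the equation and the formulas for $z_i$ hold up to $C\epsilon$. From now on we allow linear equations in programs.
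\end{remark}

\subsection{The linkage of a program}

Let $\eta>0$ be small. A joint that \emph{carries} a variable $s_\nu$ is meant to be displaced by $\eta s_\nu$. We place the following active joints in disjoint subintervals of $I$.
\begin{itemize}
\item For each variable $s_\nu$ with $\nu\neq0$: a \emph{site} $q_\nu$ carrying $s_\nu$, and two \emph{walls} $q_\nu\pm2\eta$ carrying $s_0$.
\item For each average: a pantograph with the given $\theta$, whose joints $p_0,p_1,p_2$ carry $s_\nu,s_{\nu'},s_{\nu''}$.
\item For each switch: three joints $q-(1-3\underline s)\eta$, $q$, $q+\eta$, of which the second carries $s_\nu$ and the third carries $s_0$. The phase $[q,q+\eta]$ is called a \emph{gate}.
\item For each clutch: two further switches for $\beta$ and, to the right of both, two joints carrying $y$.
\end{itemize}

To \emph{tie} two joints is to add a rod that has them as its outer joints and has two new inner joints. The site of $s_0$ is the joint $1$. We tie every other joint that carries a variable to the site of that variable. For each transfer we take new joints $q'\in(2,3)$ and $q''\in(3,4)$, and tie $q_\nu$ to $q'$, $q'$ to $q''$, and $q''$ to $q_{\nu'}+3$. Finally we add the reserved rods, each with three new joints, $\theta=1/10$ and $r\in(1/4,2/5)$.

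All joints depend affinely on $\eta$. We choose $q'$, $q''$, the ratios $\theta$ of the ties and the sizes $r$ of the reserved rods one at a time, avoiding finitely many values at each choice. In this way no two joints coincide modulo $3$ at $\eta=0$, except within the triples formed by a site and its walls or by a switch. We then fix $\eta$ so small that any two joints not in the same triple are more than $10\eta$ apart. This defines a linkage, which is rational if the program is.

The number $N$ is bounded in terms of the numbers of variables and constraints. It can be raised by any amount greater than $1$. Indeed, tying the joints $1$ and $2$ adds two joints, and tying $1$ to a new joint in $(2,3)$ carrying $s_0$ adds three.

Given $s(k)$ and $s(k+1)$, we define \emph{ideal positions} $X(p)$ for the integers in $[0,6]$ and for the joints just constructed.
\begin{itemize}
\item Integers stay fixed. A joint carrying $s_\nu$ moves by $\eta s_\nu(k)$. The first joint of a switch for $s_\nu$ moves by $-\eta s_\nu(k)$.
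\item In a transfer, $q'$ moves by $\eta s_\nu(k)$, while $q''$ and $q_{\nu'}+3$ move by $\eta s_{\nu'}(k+1)$.
\item The last joint of a pantograph is placed so that $t_+=\theta t$, and the inner joints of a tie so that $t_\pm=\theta t$. A reserved rod is translated with its active end.
\end{itemize}
The displacements are linear in $(s(k),s(k+1))$ and at most $3\eta$ in size.

Let $s$ be a periodic sequence with mean zero and entries in $[-2,2]$. Suppose that it satisfies the averages, and that $\underline s-\frac12\leqslant s_\nu\leqslant1$ for every switch. Then the ideal positions, shifted by $3k$ at step $k$, are in nondecreasing order. They define a configuration $\vec u[s]$, whose volume constraints hold because $s$ has mean zero. Proposition \ref{reduction}-(ii) applies to $\vec u[s]$, and $R(x_k)$ is at most $C$ times the sum of the squared residuals of the transfers at step $k$.

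\subsection{Switches and clutches}

Now let $x$ be any placement. We define $s_\nu(k)$ as the point of $[-2,2]$ nearest to $(x(q_\nu)-q_\nu)/\eta$. We define $s(k+1)$ in the same way from the following cell, that is, with $x(q_\nu+3)-x(4)+1$ in place of $x(q_\nu)$. The total error of the placement is
\[
V(x)=R(x)+\sum_{\text{constraints}}(\text{residual})^2+\sum_p\big(x(p)-X(p)\big)^2.
\]

\begin{lemma}\label{coercive}
There are a potential $P_0$ and constants $M,c>0$ such that
\[
MR+\Pi+P_0\geqslant cV\qquad\text{for every placement}.
\]
At ideal positions, $P_0$ is a positive combination of the expressions $(1-s_\nu)(s_\nu-\underline s)^2$ for the switches and $(1-\beta)(y-\beta/2)^2$ for the clutches. In particular, it vanishes there when the switches and clutches are satisfied.
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to $O(\sqrt R)$. All quantities below are bounded.

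\emph{Ties and transfers.} The two ends of a tie have the same displacement up to $O(\sqrt R)$. So the walls have displacement $\approx0$. Each site lies between its walls, whence $x(q_\nu)\approx q_\nu+\eta s_\nu$. It follows that $x(p)\approx X(p)$ for every joint that carries a variable. The three ties of a transfer and $x(4)\approx4$ give $s_{\nu'}(k+1)\approx s_\nu(k)$. Thus $q'$, $q''$ and $q_{\nu'}+3$ also satisfy $x(p)\approx X(p)$.

\emph{Averages.} In a pantograph the ideal value of $t$ is at least $r-4\eta\geqslant0.6r$. So either $t\geqslant r/2$ or $R\geqslant c$. In both cases $(t_\pm-\theta t)^2\leqslant C(\Pi+R)$. This controls the position of the last joint. It also controls the residual, since $\eta$ times the residual is $\approx t_--\theta t$.

\emph{Switches.} Let $t\geqslant0$ be the width of the gate, let $t'\geqslant0$ be the width of the layer before it, and put $r=(1-\underline s)\eta$. Expanding both sides verifies the identity
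\begin{equation}\label{switch}
S:=8\psi_{2r}(t+t')+22\psi_r(t)-5\psi_r(t')=6t(t-t')^2+3\psi_{3r}(2t+t').
\end{equation}
The first expression shows that $S$ is a potential. Put $z=2t+t'-3r$, so that $3(t-r)=(t-t')+z$. The second expression gives
\begin{equation}\label{switchbound}
t(t-r)^2+z^2\leqslant CS.
\end{equation}
We have $t\approx\eta(1-s_\nu)$ and $r-t\approx\eta(s_\nu-\underline s)$, and $z=0$ at ideal positions. Hence the squared residual and the squared error of the first joint are at most $C(S+R)$. At ideal positions, $S=54\eta^3(1-s_\nu)(s_\nu-\underline s)^2$.

\emph{Clutches.} Let $t_1,t_2$ be the widths of the two gates, $m_1,m_2$ their midpoints, and $S_1,S_2$ their potentials \eqref{switch}. Let $y_1,y_2$ be the positions of the two joints carrying $y$. Write $y_j-m_i=\ell_{ij}+\Delta_{ij}$, where $\ell_{ij}>0$ is the value for undisplaced joints. The number $\vartheta=\sum_{i,j}(-1)^{i+j}/\ell_{ij}$ is nonzero, since the mixed second derivative of $1/(y-m)$ has a fixed sign for $y>m$. Define
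\[
Q=\frac1\vartheta\sum_{i,j=1}^2(-1)^{i+j}\,t_i\,\frac{(y_j-m_i)^2-\ell_{ij}^2}{\ell_{ij}}.
\]
This is a potential, because
\[
3t(y-m)^2=(y-m+t/2)^3-(y-m-t/2)^3-t^3/4.
\]
We have $t_1\approx t_2\approx\eta(1-\beta)$ and $\Delta_{ij}\approx\Delta:=\eta(y-\beta/2)$. Moreover $\Delta_{i2}-\Delta_{i1}$ does not depend on $i$. Therefore
\begin{align*}
Q&=\frac2\vartheta(t_2-t_1)(\Delta_{12}-\Delta_{11})+\frac1\vartheta\sum_{i,j}(-1)^{i+j}\frac{t_i\Delta_{ij}^2}{\ell_{ij}}\\
&=t_1\Delta^2+O\big(|\Delta|\sqrt R+R\big).
\end{align*}
At ideal positions the first line equals $\eta^3(1-\beta)(y-\beta/2)^2$. We claim that
\begin{equation}\label{clutch}
Q\geqslant c\,(1-\beta)^2y^2-C(S_1+S_2+R).
\end{equation}

If $t_1\geqslant\eta/2$, then $Q\geqslant\eta\Delta^2/4-CR$, and $\beta^2\leqslant C(S_1+R)$ by \eqref{switchbound}. This gives \eqref{clutch}.

If $t_1<\eta/2$, then $t_1\leqslant CS_1$ by \eqref{switchbound}. Also $t_2\leqslant C(S_2+R)$, because either $t_2\leqslant3\eta/4$ or $R\geqslant c$. Now \eqref{clutch} follows from $|Q|\leqslant C(t_1+t_2)$ and $(1-\beta)^2\leqslant C(t_1+R)$.

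\emph{Conclusion.} Let $P_0=\sum S+\epsilon\sum Q$, the sums being over all switches and all clutches. For small $\epsilon$ and large $M$, the quantity $MR+\Pi+P_0$ controls $R$, $\Pi$, every $S$ and every squared residual. By the estimates above it also controls the squared errors of all active joints and of all ends of ties. The remaining joints belong to rods and are determined by these up to $O(\sqrt R)$.
\end{proof}

\section{Universality and undecidability}\label{proofs}

\subsection{Piecewise affine dynamics}

\begin{proof}[Proof of Theorem \ref{universal}]
To meet the volume constraints we store each $\xi(k)$ with an arbitrary sign. Take variables $\sigma,\sigma'$ with switches for the values $\pm1$, vectors of variables $\zeta,\zeta'\in\mathbb R^n$, and the transfers $(\sigma,\zeta)(k+1)=(\sigma',\zeta')(k)$. The set
\[
\{(\zeta,\sigma',\zeta'):\sigma'=\pm1,\ (\zeta,\sigma'\zeta')\in\mathcal G\}
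\]
is a union of polytopes, numbered $j=1,\dots,l$. Describe the $j$-th one by inequalities $f_{ji}(1,\zeta,\sigma',\zeta')\leqslant0$, where the linear forms $f_{ji}$ satisfy $|f_{ji}|\leqslant1$ on $[-2,2]^{2n+2}$. Add variables $\beta_j$ with switches for the values $\pm1$, variables $y_{ji}$, and the equations
\[
\sum_{j=1}^l\beta_j=(2-l)\sigma,\qquad y_{ji}=\sigma+\beta_j+f_{ji}(\sigma,\zeta,\sigma',\zeta').
\]

If $\sigma=1$, exactly one $\beta_j$ equals $1$. For that $j$ the bounds $|y_{ji}|\leqslant2$ say that $f_{ji}\leqslant0$, and for the other $j$ they say nothing. The program is invariant under $s\mapsto-s$. Hence $(\sigma,\zeta,\sigma',\zeta')$ extends to a vector satisfying all constraints within one step if and only if $\sigma,\sigma'=\pm1$ and $(\sigma\zeta,\sigma'\zeta')\in\mathcal G$. So every solution of the program gives an orbit $\xi=\sigma\zeta$, and every orbit, with any sequence of signs, comes from a solution.

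Apply Proposition \ref{reduction} with the $P_0$ and $M$ of Lemma \ref{coercive}. Then
\begin{equation}\label{lower}
J\geqslant e_0L+D+c\sum_kV(x_k).
\end{equation}
Let $i_j$ be the phase between the site of $\zeta_j$ and its left wall. Its width is $\eta(2+\zeta_j)+O(\sqrt V)$, so the reading has entries $|\zeta_j|+O(\sqrt V)$.

Given $m$ consecutive terms of an orbit, take corresponding steps $s(1),\dots,s(m)$ of a solution, and extend them by $s(k+m)=-s(k)$. This sequence has mean zero. It satisfies all constraints, except possibly the transfers at two steps per period. Proposition \ref{reduction}-(ii) gives $J(\vec u[s])\leqslant e_0L+C$ with $L=6m$. Together with \eqref{lower}, this shows that $e^*=e_0$ and proves (ii).

If the orbit has period $m$, we choose the signs so that $\sigma(m+1)=-\sigma(1)$. Then no transfer fails, and $\vec u[s]$ is optimal. Conversely, by \eqref{lower} an optimal configuration has $D=0$ and $V(x_k)=0$ for all $k$. This proves (i).

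For any $L\geqslant6$, stretch the configuration with $m=\lfloor L/6\rfloor$ to length $L$. This multiplies $J$ by at most $1+C/L$. So global minimizers satisfy $D+\sum_kV(x_k)\leqslant C$. Thus, apart from a bounded length, they consist of regular cells $k$ for which $k+1$ is regular and $V(x_k)+V(x_{k+1})$ is below any prescribed level. By compactness of the cube, a vector with small residuals is close to one with zero residuals. This proves (iii). The statements about $N$ and rationality follow from the construction.
\end{proof}

To encode Post's problem, let $|U|$ be the length of a word $U$, and let $[U]$ be the integer whose digits in base $3$ are the letters of $U$. Following \cite{Pa}, put
\[
A_j=\lambda\begin{bmatrix}3^{|U_j|}&0&[U_j]\\0&3^{|U'_j|}&[U'_j]\\0&0&1\end{bmatrix},\qquad j=1,\dots,7,
\]
where the rational number $\lambda>0$ is so small that all row sums are at most $1/2$. Then
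\begin{equation}\label{paterson}
A_{j_m}\cdots A_{j_1}\vec e_3=\lambda^m\big[\,[U_{j_1}\cdots U_{j_m}],\ [U'_{j_1}\cdots U'_{j_m}],\ 1\,\big]^{\rm T}.
\end{equation}
The first two entries agree exactly when $j_1,\dots,j_m$ is a solution.

\medskip
\begin{proof}[Proof of Corollary \ref{existence}]
On the states $(\xi,\phi)\in[0,1]^3\times[\frac16,1]$, let $\mathcal G$ allow two kinds of moves for each $j$:
\begin{itemize}
\item a step, $\xi'=A_j\xi$ with $\phi'=2\phi$ or $\phi'=\phi/3$;
\item a reset, $\xi_1=\xi_2$ and $\xi'=A_j\vec e_3$, with $\phi'$ arbitrary.
\end{itemize}
The map that equals $2\phi$ on $(\frac16,\frac12]$ and $\phi/3$ on $(\frac12,1]$ is a bijection of $(\frac16,1]$. So there are orbits with $\xi=0$.

A periodic orbit contains a reset, because no nonempty product of factors $2$ and $1/3$ equals $1$. By \eqref{paterson}, the moves from one reset to the next spell a solution. Conversely, a solution yields a periodic orbit. By Theorem \ref{universal}, an optimal configuration exists if and only if the instance has a solution. A computable bound on its number of layers would bound the length of a solution, and would therefore decide Post's problem.
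\end{proof}

\subsection{The cyclic pattern}\label{cyclic proof}

We now use a program whose idle state is the cyclic pattern. The program may leave this state to try a solution of Post's problem, and it receives a reward if it succeeds. The reward decays with the length of the attempt, fast enough that it never pays for an error.

\medskip
\begin{proof}[Proof of Theorem \ref{cyclic}]
\emph{Step 1: the program.} Take vectors of variables $\xi,\xi',\xi^0,\dots,\xi^7\in\mathbb R^3$, and \emph{bits} $\bar\beta,\beta_0,\dots,\beta_7,\beta_1',\dots,\beta_7'$, each with a switch for the values $0$ and $1$. The other constraints are
\begin{gather*}
\bar\beta=\sum_{j=0}^7\beta_j+\sum_{j=1}^7\beta'_j,\qquad(1-\beta_j)\xi^j=0\quad(0\leqslant j\leqslant7),\qquad\xi=\sum_{j=0}^7\xi^j,\\
\xi^0_1=\xi^0_2,\qquad\xi'=\sum_{j=1}^7A_j(\xi^j+\beta'_j\vec e_3),\qquad\xi(k+1)=\xi'(k).
\end{gather*}
When they hold, at most one of the $\beta_j,\beta_j'$ equals $1$, and $\xi^j=\beta_j\xi$. There are four modes:
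\begin{center}
\begin{tabular}{lll}
idle & all bits are $0$ & $\xi=\xi'=0$,\\
start & $\beta_j'=1$ & $\xi=0$ and $\xi'=A_j\vec e_3$,\\
continue & $\beta_j=1$, $j\geqslant1$ & $\xi'=A_j\xi$,\\
stop & $\beta_0=1$ & $\xi_1=\xi_2$ and $\xi'=0$.
\end{tabular}
\end{center}
The reward will depend on $v=\xi^0_3$, which equals $\xi_3$ in the stop mode and $0$ otherwise.

In any regular cell, the relations of one mode hold up to $O(\sqrt V)$. For small $V$ this follows by rounding the bits, since the rounded bits satisfy the first equation exactly. For other $V$ it is trivial, since the variables are bounded.

\emph{Step 2: estimates for an arbitrary completion.} Put $B=D+\sum_kV(x_k)$. Let $\mathcal K\subseteq[0,\frac12]^3$ consist of $0$ and the vectors \eqref{paterson} with $m\geqslant1$. Let $\delta_k$ be the distance from $\xi(k)$ to $\mathcal K$ in the maximum norm. Since $A_j\mathcal K\subseteq\mathcal K$, Step 1 gives $\delta_{k+1}\leqslant\frac12\delta_k+C\sqrt{V(x_k)}$, and hence $\delta_{k+1}^2\leqslant\frac12\delta_k^2+CV(x_k)$. We sum this along the at most $D$ chains of regular cells, or around the circle if $D=0$, and obtain
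\begin{equation}\label{shadow}
\sum_k\delta_k^2\leqslant CB.
\end{equation}

Let $Z$ be the number of layers of zero width in regular cells, not counting gates. Suppose that $k-1$ and $k$ are regular, and that $V(x_{k-1})+V(x_k)+\delta_k^2$ is below a suitable constant. By Step 1 and Remark \ref{linear}, all variables at step $k$ then lie in $[-\frac32,\frac32]$, and all bits exceed $-\frac14$. So every layer of cell $k$ other than a gate has ideal width at least $\eta/2$. Each interface of cell $k$ is controlled by $V(x_k)$ or, if it belongs to an incoming transfer, by $V(x_{k-1})$. Hence none of these layers vanishes. With \eqref{shadow} we conclude that
\begin{equation}\label{Z}
Z\leqslant CB.
\end{equation}

Let $\Gamma$ be the sum of $\psi_\eta(t)$ over all gates of width $t>0$ in regular cells. We claim that if the instance has no solution, or if the pattern is cyclic, then
\begin{equation}\label{reward}
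\sum_kv(k)^2\leqslant C(B+\Gamma).
\end{equation}

Suppose that there is no solution. By \eqref{paterson}, $|z_3|\leqslant|z_1-z_2|$ for all $z\in\mathcal K$. So $|v(k)|\leqslant3\delta_k+C\sqrt{V(x_k)}$, and \eqref{shadow} applies.

Suppose that the pattern is cyclic. Then every other phase occurs between two successive layers of phase $1$. If a regular cell has a layer of zero width, phase $1$ must therefore vanish in this cell or in the following one. Phase $1$ is not a gate, so there are at most $2Z+D$ such cells, and each has $v^2\leqslant4$. In every other regular cell the gate of $\beta_0$ has width $t>0$. There, writing $v=(1-\beta_0)v+\beta_0v$, we get
\[
v^2\leqslant2V+8\beta_0^2\leqslant C\big(V+\psi_\eta(t)\big).
\]
This proves \eqref{reward}. Its constant is computed without knowing whether a solution exists.

\emph{Step 3: the parameters.} Let $t^*$ be the width of the layer between the site of $v$ and its left wall. Then $t^*=\eta(2+v)+O(\sqrt V)$, so $\psi_{2\eta}(t^*)\leqslant C(v^2+V)$. For small rational $\kappa,\mu>0$, define the potential
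\[
P_1=\kappa\Big(\sum_{\text{gates}}\frac{\psi_\eta(t)}{2\eta^3}-N\Big)-\mu\,\psi_{2\eta}(t^*).
\]
Apply Proposition \ref{reduction} to $P_0+P_1$, with the $M$ of Lemma \ref{coercive}. Then add $\kappa$ to every $c_{ij}$ with $i\ne j$. This makes the triangle inequalities strict, and raises $J$ by $\kappa$ for each layer of positive width.

A gate of zero width saves $\kappa$ in tension but pays $\kappa$ in $P_1$, since $\psi_\eta(0)=2\eta^3$. Hence
\[
J\geqslant e_0L+cB-\kappa Z+\frac{\kappa}{2\eta^3}\Gamma-C\mu\Big(B+\sum_kv(k)^2\Big).
\]
Here $c$ and $C$, like the constants of Step 2, do not depend on $\kappa$ or $\mu$. We first fix $\kappa$ using \eqref{Z}, and then $\mu$ using \eqref{reward}, so that
\begin{equation}\label{final}
J\geqslant e_0L+\frac c2B\qquad\text{if the instance has no solution or the pattern is cyclic}.
\end{equation}

\emph{Step 4: no solution.} In each cell of $\vec u[0]$ we have $R=P_0=0$ and $P_1=-\kappa N$, and there are $N$ layers. So $J(\vec u[0])\leqslant e_0L$, and $e^*=e_0$ by \eqref{final}.

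An optimal configuration has $B=0$. Up to translation and reflection, its interfaces are thus at the ideal positions of an exact solution $s$ of the program. The gate of a bit $\beta$ has widths $\eta(1-\beta(k))$, and the volume constraint requires their mean to be $\eta$. So all bits vanish, every step is idle, and $s=0$. This proves (i).

\emph{Step 5: a solution $j_1,\dots,j_m$.} Start with $j_1$, continue with $j_2,\dots,j_m$, and stop. This gives steps $s(1),\dots,s(m+1)$ that satisfy the constraints, with $\xi(1)=\xi'(m+1)=0$ and $v(m+1)=\lambda^m$. To restore the volume constraints, append $n$ steps equal to $-\frac1n\sum_{k=1}^{m+1}s(k)$, and extend periodically. The averages hold by linearity, so $\vec u[s]$ is defined for large $n$.

In the first $m+1$ cells we have $P_0=0$, and every gate has width $0$ or $\eta$. There the sum of $P_1$ and the added tension is at most $-\mu\psi_{2\eta}(t^*)$. In each of the other $n$ cells, $P_0+P_1+\kappa N=O(n^{-2})$. In all cells $R=O(n^{-2})$. Proposition \ref{reduction}-(ii) gives
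\[
J(\vec u[s])\leqslant e_0L-\mu\,\psi_{2\eta}\big(\eta(2+\lambda^m)\big)+O(1/n),
\]
which is less than $e_0L$ for large $n$. So $e^*<e_0$. By \eqref{final} every cyclic configuration has $J\geqslant e_0L$, while $J/L\to e^*$ along global minimizers. This proves (ii).
\end{proof}

\subsection{Non-degenerate matrices}

\begin{proof}[Proof of Corollary \ref{diagram}]
Keep the volume fractions of Theorem \ref{cyclic}, and put $m_i=\omega_i^2(1-\omega_i)^2$. Let $\hat J$ be the free energy with tensions $\frac94(m_i+m_j)$ and matrix $\sum_i(\vec e_i-\omega_i\vec1)(\vec e_i-\omega_i\vec1)^{\rm T}$. This matrix is admissible and non-degenerate, and its long range term is $\sum_i\int w_i^2$.

Suppose that phase $i$ has $n_i$ layers. The bound $\alpha^2\ell^3/12$ of Section \ref{realization} and the convexity of the cube give
\[
\hat J\geqslant\sum_im_i\Big(\frac92n_i+\frac{L^3}{12n_i^2}\Big)\geqslant\frac94L\sum_im_i,
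\]
with equality for $\vec u[0]$. So $\vec u[0]$ is optimal for $\hat J$.

Let $J$ be the energy of Theorem \ref{cyclic}. For $\epsilon>0$, the energy $J+\epsilon\hat J$ has a non-degenerate matrix and strict triangle inequalities. If the instance has no solution, $\vec u[0]$ is optimal for $J+\epsilon\hat J$ for every $\epsilon>0$. If it has one, the competitor from Step 5 has $J+\epsilon\hat J<e_0L$ for small $\epsilon$, whereas cyclic configurations have $J+\epsilon\hat J\geqslant e_0L$. So this ray lies in $\mathcal C_N$ if and only if there is no solution.

By Tarski's theorem \cite{Ta}, the truth of first-order sentences about the reals with rational coefficients is decidable. A first-order definition of $\mathcal C_N$ would therefore decide whether the ray lies in it. Both a Boolean combination of polynomial inequalities and a comparison of finitely many patterns would be such a definition.
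\end{proof}

\section{Discussion}\label{discussion}

A search among candidates can refute the optimality of a pattern. Theorem \ref{cyclic} shows that, with many phases, no procedure can always confirm it. The obstruction lies in the continuity of the layer widths, which allows a single cell to store an unbounded amount of information.

Our results have two limitations. First, the construction is wasteful and $N$ is very large, so nothing is claimed for ternary or quaternary systems. It would be interesting to know the smallest $N$ for which the problem is undecidable.

Second, the matrices in Theorems \ref{cyclic} and \ref{universal} are degenerate, as is the matrix of the blends in \cite{CR,GP}. For non-degenerate matrices we have proved undecidability along rays, but not at individual points. A non-degenerate matrix penalizes the accumulated excess of every phase, and an exact realization would have to cancel this cost as well. We also do not know whether the results persist for diffuse interfaces or in higher dimensions.

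\appendix

\section{Rigidity under strict triangle inequalities}\label{rigidity}

\begin{proposition}\label{rigid}
Let $N\geqslant2$, let the matrix be admissible, and let the triangle inequalities be strict. Then two optimal configurations with the same sequence of phases have the same layer widths.
\end{proposition}

\begin{proof}
Suppose not. Starting from corresponding interfaces, interpolate the layer widths and the initial value of $\vec w$ affinely, with a parameter $z\in\mathbb R$ that equals $0$ and $1$ at the two configurations. The volume constraints are linear in the widths, so they hold for all $z$.

Let $F(z)$ be the resulting value of $\sum c_{ij}+\int\vec w^{\,\rm T}[\gamma_{ij}]\vec w-e^*L$. It is a polynomial of degree at most $3$. As long as all widths are positive we have $F\geqslant0$, because subtracting the mean of $\vec w$ can only lower the integral. So $F$ has double zeros at $0$ and $1$, and vanishes identically.

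Move $z$ until some width first vanishes. The widths cannot all vanish, since $F$ would then be positive. Deleting the vanished layers strictly lowers the short range term. This gives a configuration with $J<e^*L$, which is impossible.
\end{proof}

Under strict triangle inequalities there are therefore only countably many optimal configurations up to translation. Theorem \ref{universal}, applied to the identity map of $[0,1]$, produces uncountably many. So its triangle inequalities cannot be made strict.

\begin{thebibliography}{99}\small

\bibitem{ABLW} S. Alama, L. Bronsard, X. Lu, C. Wang, Periodic minimizers of a ternary non-local isoperimetric problem, arXiv:1912.08971.

\bibitem{BB} P. Bak, R. Bruinsma, One-dimensional Ising model and the complete devil's staircase, Phys. Rev. Lett. 49 (1982), 249--251.

\bibitem{BCLP} J. Bausch, T. Cubitt, A. Lucia, D. Perez-Garcia, Undecidability of the spectral gap in one dimension, Phys. Rev. X 10 (2020), 031038.

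\bibitem{BCW} J. Bausch, T. Cubitt, J. Watson, Uncomputability of phase diagrams, Nat. Commun. 12 (2021), 452.

\bibitem{Be} R. Berger, The undecidability of the domino problem, Mem. Amer. Math. Soc. 66 (1966).

\bibitem{CR} R. Choksi, X. Ren, Diblock copolymer/homopolymer blends: derivation of a density functional theory, Physica D 203 (2005), 100--119.

\bibitem{EKM} A. van Enter, H. Koivusalo, J. Miekisz, Sturmian ground states in classical lattice-gas models, arXiv:1906.12103.

\bibitem{FL} R. L. Frank, E. H. Lieb, Periodic energy minimizers for a one-dimensional liquid drop model, arXiv:1808.06172.

\bibitem{GP} Y. van Gennip, M. A. Peletier, Copolymer--homopolymer blends: global energy minimisation and global energy bounds, Calc. Var. Partial Differential Equations 33 (2008), 75--111.

\bibitem{GLL} A. Giuliani, J. L. Lebowitz, E. H. Lieb, Modulated phases of a one-dimensional sharp interface model in a magnetic field, Phys. Rev. B 80 (2009), 134420.

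\bibitem{JL} R. G. Jeroslow, J. K. Lowe, Modelling with integer variables, Math. Programming Stud. 22 (1984), 167--184.

\bibitem{KM} M. Kapovich, J. J. Millson, Universality theorems for configuration spaces of planar linkages, Topology 41 (2002), 1051--1107.

\bibitem{Ka} J. Kari, A small aperiodic set of Wang tiles, Discrete Math. 160 (1996), 259--264.

\bibitem{Ke} A. B. Kempe, On a general method of describing plane curves of the $n$th degree by linkwork, Proc. London Math. Soc. 7 (1876), 213--216.

\bibitem{MS} Y. Matiyasevich, G. S\'enizergues, Decision problems for semi-Thue systems with a few rules, Theoret. Comput. Sci. 330 (2005), 145--169.

\bibitem{Mo} C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990), 2354--2357.

\bibitem{Mu} S. M\"uller, Singular perturbations as a selection criterion for periodic minimizing sequences, Calc. Var. Partial Differential Equations 1 (1993), 169--204.

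\bibitem{NO} H. Nakazawa, T. Ohta, Microphase separation of ABC-type triblock copolymers, Macromolecules 26 (1993), 5503--5511.

\bibitem{Ne} T. Neary, Undecidability in binary tag systems and the Post correspondence problem for five pairs of words, STACS 2015, LIPIcs 30, 649--661.

\bibitem{OK} T. Ohta, K. Kawasaki, Equilibrium morphology of block copolymer melts, Macromolecules 19 (1986), 2621--2632.

\bibitem{Pa} M. S. Paterson, Unsolvability in $3\times3$ matrices, Stud. Appl. Math. 49 (1970), 105--107.

\bibitem{RS} C. Radin, L. S. Schulman, Periodicity of classical ground states, Phys. Rev. Lett. 51 (1983), 621--622.

\bibitem{Re1} D. Reggiani, Global minimality of lamellae for isotropic Ohta--Kawasaki and Yukawa energies, arXiv:2610.08485.

\bibitem{Re2} D. Reggiani, A calibration approach to lamellar minimizers of the Ohta--Kawasaki and Yukawa energies, arXiv:2612.39434.

\bibitem{RW00} X. Ren, J. Wei, On the multiplicity of solutions of two nonlocal variational problems, SIAM J. Math. Anal. 31 (2000), 909--924.

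\bibitem{RW03} X. Ren, J. Wei, Triblock copolymer theory: ordered ABC lamellar phase, J. Nonlinear Sci. 13 (2003), 175--208.

\bibitem{Tao} T. Tao, On the universality of potential well dynamics, Dyn. Partial Differ. Equ. 14 (2017), 219--238.

\bibitem{Ta} A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

\bibitem{XS} X. Xu, M. Sch\"otz, J. Wang, V. Magron, I. Klep, O. Fawzi, M.-O. Renou, The bulk spectral gap is certifiable from above but uncomputable from below, arXiv:2606.03836.

\bibitem{XD} Z. Xu, Q. Du, On the ternary Ohta--Kawasaki free energy and its one-dimensional global minimizers, arXiv:2111.09877.

\end{thebibliography}

\end{document}
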